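# The Price of Time Consistency in Calibrated Multi-Horizon Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who reports a distribution for the next $H$ outcomes is *time consistent* if each report comes from the previous one by conditioning on the new observation and appending one step. We ask whether such a forecaster can be recalibrated online without losing consistency or accuracy. With one lead time, recalibration is known to be asymptotically free. We prove that with two or more it is not, and we determine the cost. Suppose outcomes take $K$ values and the base forecaster looks $L$ steps ahead. Subject to conditional calibration and time consistency, the optimal long-run regret per round in the log score lies between
$$\frac{(H-1)\log K}{L+H-2}\qquad\text{and}\qquad\frac{(H-1)\log K}{L-H+1}.$$
A deterministic method nearly attains this bound against adaptive adversaries. If only unconditional quantile coverage is required, the regret in quantile loss is still positive for every $K$ and $L$, and it is of order $1/L$ for binary outcomes.

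## 1 Introduction

Forecasts of epidemics and energy supply are issued for several lead times at once, often as a distribution over trajectories. Suppose that at each time $t$ we report a joint distribution $P_t$ for $(y_t,\dots,y_{t+H-1})$, obtained by post-processing the output of a base forecaster. We call the post-processing rule a *wrapper*. Three properties are desirable.

1. *Calibration.* On every outcome sequence and at every lead time, the $\alpha$-level quantiles should have long-run coverage $\alpha$.

2. *Time consistency.* Tomorrow's report should agree with what today's report says conditionally on today's outcome:
$$P_{t+1}(y_{t+1:t+H-1}=\cdot\,)=P_t(y_{t+1:t+H-1}=\cdot\mid y_t).\tag{1}$$
The predictive distributions of any single stochastic process satisfy (1). Without it, a contingency plan made from today's forecast can be contradicted when the contingency occurs.

3. *No regret.* In the long run, the reports should score no worse than the base forecasts.

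Ding, Gibbs and Tibshirani (2025) showed that calibration and no regret are compatible with consistency *across quantile levels*. They run their wrapper, MultiQT, separately at each lead time, and they list coupling across horizons and conditional calibration as future directions. This paper asks whether their conclusion survives when consistency is required *across time*.

It does not. Even if the base forecaster is itself time consistent, no wrapper has all three properties. The obstruction is informational, so neither randomization nor unlimited computation removes it.

### 1.1 A peek at results: the price of consistency

Call the smallest long-run regret per round compatible with properties 1 and 2 the *price*. For $K$ possible outcomes, $H\ge2$, and base forecasts covering the next $L\ge H$ outcomes, we prove the following bounds.

| Calibration required | Score | Lower bound | Upper bound |
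|---|---|---|---|
| Conditional, any $K$ | Log | $\frac{(H-1)\log K}{L+H-2}$ | $\frac{(H-1)\log K}{L-H+1}$ |
| Quantile, $K=2$ | Log or lead-one CRPS | $\frac1{320L}$ | $\frac{(H-1)\log 2}{L-H+1}$ |
| Quantile, any $K$ | Lead-one CRPS | Positive | $\frac{(H-1)\log K}{2(L-H+1)}$ |

Here CRPS is twice the quantile loss integrated over all levels. In particular, no finite lookahead allows even two-step forecasts to be recalibrated for free.

The formula in the first row has a simple explanation. A new base forecast carries information about distant outcomes. That information may also bear on the next $H-1$ outcomes, whose distribution is frozen by (1). A wrapper that uses it for the former but not the latter is detectably miscalibrated.

The remedy is to hide the base forecast in a list of $K^{H-1}$ candidates, chosen so that the list says nothing about the frozen outcomes. The data then identify the right candidate. This costs $\log K^{H-1}$ once every $L-H+1$ rounds.

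### 1.2 Related work

Online quantile calibration was developed by Gibbs and Candès (2021) and Angelopoulos et al. (2023), and extended to ordered levels by Ding et al. (2025). Liu et al. (2026) improve the dependence on the number of levels. Lee et al. (2026) show that the underlying gradient equilibrium problem is equivalent to approachability. The multi-horizon methods of Yang et al. (2024) and Wang and Hyndman (2024) target coverage without imposing (1).

For one-step forecasts, calibration on arbitrary sequences goes back to Foster and Vohra (1998). Our conditional notion combines the continuous tests of Kakade and Foster (2008) with checking rules as in Sandroni et al. (2003). Recalibration with vanishing regret is achieved by Kuleshov and Ermon (2017), Foster and Hart (2023), and Marx et al. (2024), with optimal rates in Hu et al. (2026). Our lower bounds show that this conclusion fails under (1) once $H\ge2$. They also give a worst-case separation between direct and iterated multi-step forecasting, which Marcellino et al. (2006) compare empirically.

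We borrow three ideas. The fixed-point lemma is a finite version of Levin's (1976) neutral measure and of defensive forecasting (Vovk et al., 2005). The outer loop is Blackwell's (1956). The randomized list construction uses the extreme-point argument from perfect privacy (Rassouli and Gündüz, 2021). To our knowledge, the lower bounds and the dimension argument behind the deterministic wrapper are new.

## 2 Methods

This section fixes the protocol and describes the wrapper. Proofs are deferred to Appendices A and B.

**Notation.** Outcomes lie in a finite set $\mathcal Y\subset[0,1]$ of size $K\ge2$, such as rescaled counts or bins. Fix $1\le H\le L$. In round $t$, the base forecaster announces a law $B_t$ for $y_{t:t+L-1}$, the wrapper announces a law $P_t$ for $y_{t:t+H-1}$, and $y_t$ is revealed. All forecasts have full support. We write $P_t^h$ and $B_t^h$ for the marginals of $y_{t+h-1}$. Unless stated otherwise, $C$ denotes a constant depending only on $K,H,L$.

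**Base forecasts.** We assume that the base forecaster satisfies (1) with $L$ in place of $H$. It is otherwise arbitrary. If it is an autoregressive model, $L$ is the depth to which it is rolled out.

### 2.1 Background: calibration and scores

For a law $p$ with distribution function $F$, define
$$\mathrm{cov}^\alpha(p,y)=\Pr(U\le\alpha),\qquad U\sim\mathrm{Unif}[F(y-),F(y)].$$
This is the coverage indicator of the $\alpha$-level quantile, with ties split so that its mean under $p$ is $\alpha$ (Czado et al., 2009).

**Definition 1.** The forecasts are *quantile calibrated* if
$$\frac1T\sum_{t\le T}\mathrm{cov}^\alpha(P_t^h,y_{t+h-1})\to\alpha\qquad\text{for all }\alpha\in(0,1),\ h\le H.$$
They are *conditionally calibrated* if
$$\frac1T\sum_{t\le T,\ t\in\mathcal A}f(P_t)\big(\mathbb 1\{y_{t:t+H-1}=z\}-P_t(z)\big)\to0$$
for every $z\in\mathcal Y^H$, arithmetic progression $\mathcal A$, and continuous function $f$ on the closed simplex.

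Let $\mathrm{CRPS}(p,y)=\int_0^1(F(x)-\mathbb 1\{y\le x\})^2dx$. The average regrets are
$$\mathrm{Reg}^{\log}_T=\frac1T\sum_{t\le T}\log\frac{B_t^1(y_t)}{P_t^1(y_t)},\qquad 
\mathrm{Reg}^h_T=\frac1T\sum_{t\le T}\big[\mathrm{CRPS}(P^h_t,y_{t+h-1})-\mathrm{CRPS}(B^h_t,y_{t+h-1})\big].$$

**Definition 2.** Fix a calibration notion and a score. The *price* is the infimum of all $r$ for which some time-consistent wrapper, possibly randomized, has the following property. On every fixed sequence $(B_t,y_t)$, it is almost surely calibrated with $\limsup_T\mathrm{Reg}_T\le r$.

### 2.2 The wrapper

The wrapper takes as input a countable family of *tests* $\phi_i(t,P,z)$. Each is continuous in full-support $P$, and
$$\sum_{z\in\mathcal Y^H}P(z)\phi_i(t,P,z)=0,\qquad\sum_i\sup|\phi_i|^2\le1.$$
Write $\phi_t=(\phi_i(t,P_t,y_{t:t+H-1}))_i$.

**Stages and plans.** Time is divided into *stages* of $M=L-H+1$ rounds. At the start of a stage, (1) fixes the law $c$ of the next $H-1$ outcomes, which we call the *commitment*. The wrapper sees the current base forecast and chooses a *plan*, meaning a law on the next $L$ outcomes that extends $c$.

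During the stage, the wrapper reports the plan's conditional laws. What remains of the plan after $M$ outcomes is the next commitment. Thus (1) always holds. The base forecast seen at the start of the stage likewise determines $B_t^h$, for $h\le H$, throughout the stage.

**Epochs.** An *epoch* consists of $J$ stages, or $n=JM$ rounds. Within it, all one-step conditional probabilities of the plans are at least $\sigma=(Kn)^{-3}$. Define
$$\delta_t^0=\log\frac{(1-K\sigma)B^1_t(y_t)+\sigma}{P^1_t(y_t)},\qquad
\delta_t^h=\frac2h\big[\mathrm{CRPS}(P^h_t,y_{t+h-1})-\mathrm{CRPS}(B^h_t,y_{t+h-1})\big].$$
Let $\mathcal T$ be the rounds of the epoch other than the first and last $H-1$. For a parameter $D\ge1$, the *epoch vector* is
$$v=\Big(\sum_{t\in\mathcal T}\phi_t,\ \Big(\sum_{t\in\mathcal T}\delta^h_t-J\log D\Big)_{h=0}^H\Big).$$
It is known when the epoch ends. Its last $H+1$ entries are the *score coordinates*.

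> **Procedure 1.** Start with the uniform commitment and $\theta_0=0$. For $k=1,2,\dots$, run an epoch with $J=\lceil\sqrt k\rceil$ as follows.
>
> 1. Set $w=\theta_{k-1}/\|\theta_{k-1}\|_2$, or $w=0$ if $\theta_{k-1}=0$.
> 2. Choose plans using the strategy for $w$ from Proposition 1 or Proposition 2 below. Record the epoch vector $v_k$.
> 3. Let $\theta_k$ be $v_1+\dots+v_k$ with its score coordinates replaced by their positive parts.

## 3 The game within an epoch

The analysis of Procedure 1 reduces to a scalar game. Fix $w$ with $\|w\|_2\le1$ and nonnegative score coordinates. In each stage, an adversary chooses a base forecast, the wrapper chooses a plan, and the adversary chooses $M$ outcomes. The wrapper wants $\langle w,v\rangle$ to be small.

### 3.1 Background: defensive forecasting

Let $\mathcal M_r$ be the set of laws on $\mathcal Y^r$ whose one-step conditional probabilities are all at least $\sigma$. We identify a law with its list of conditionals, so that $\mathcal M_r$ is a polytope of dimension $K^r-1$.

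**Lemma 1.** *Let $F:\mathcal M_N\times\mathcal Y^N\to[-A,A]$ be continuous. There is a $P\in\mathcal M_N$ such that*
$$F(P,y)\le\mathbb E_{Y\sim P}F(P,Y)+2ANK\sigma\qquad\text{for all }y.$$

The next lemma lets us treat all the scores together. Put $n_0=1$, and $n_h=h$ for $h\ge1$.

**Lemma 2.** *If the outcomes in the forecast window are drawn from $P_t$, then $\mathbb E\exp(n_h\delta_t^h)\le1$ for every base forecast and every $0\le h\le H$.*

If the base model for the whole epoch were known in advance, these lemmas would solve the game with $D=1$. The difficulty is that it is revealed one stage at a time, after part of the plan has been frozen.

### 3.2 Absorbing a new base forecast

**Proposition 1.** *Let $D=2K^{H-1}-1$. From any initial commitment in $\mathcal M_{H-1}$, the wrapper has a deterministic strategy ensuring $\langle w,v\rangle\le C$.*

The proof counts dimensions. Past forecasts affect the future only through the commitment and the payoffs still pending, which together have $D-1$ degrees of freedom. A nearly optimal adversary can therefore be made continuous by mixing at most $D$ base forecasts at each state. Lemma 1 defeats this mixture, and passing to its heaviest component costs $\log D$ per stage.

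Against a sequence fixed in advance, randomization improves the constant.

**Proposition 2.** *Let $D=K^{H-1}$. From any initial commitment in $\mathcal M_{H-1}$, the wrapper has a randomized strategy ensuring $\mathbb E\langle w,v\rangle\le C$ on every fixed sequence of base forecasts and outcomes.*

## 4 Theory

### 4.1 Calibration and regret guarantees

**Theorem 1.** *Procedure 1 is time consistent and satisfies the following.*

*(a) With the deterministic strategy and $D=2K^{H-1}-1$, on every sequence and for all $T\ge2$ and $h\le H$,*
$$\Big\|\frac1T\sum_{t\le T}\phi_t\Big\|_2\le\varepsilon_T,\qquad
\mathrm{Reg}_T^{\log}\le\frac{\log D}{L-H+1}+\varepsilon_T,\qquad
\mathrm{Reg}_T^h\le\frac{h\log D}{2(L-H+1)}+\varepsilon_T,$$
*where $\varepsilon_T=CT^{-1/3}\log T$.*

*(b) With the randomized strategy and $D=K^{H-1}$, the same inequalities hold on every fixed sequence, for a random $\varepsilon_T$ that tends to zero almost surely.*

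*The tests can be chosen so that the forecasts are both quantile calibrated and conditionally calibrated, almost surely in case (b).*

For $H=1$ we have $D=1$, which recovers recalibration with no regret. Applying this case separately to each lead $h$ and each residue class modulo $h$ gives quantile calibration and no regret at all leads, without (1). Reporting the base forecasts gives consistency and no regret. Theorem 1 gives calibration and consistency. So any two of the three properties can be achieved together.

### 4.2 Is the regret necessary?

Let $2\le H\le L$. Each result below provides a random sequence $(B_t,y_t)$ with a time-consistent base forecaster. The sequence does not react to the wrapper, and the wrapper may know its law. The conclusion holds for every time-consistent wrapper, randomized or not, almost surely on the event that its forecasts are calibrated in the stated sense.

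**Theorem 2.** *For every $\mathcal Y$ and $\epsilon>0$, there is a random sequence on which conditional calibration implies*
$$\liminf_T\mathrm{Reg}^{\log}_T\ge\frac{(H-1)\log K}{L+H-2}-\epsilon.$$

Together with Theorem 1(b) and Fubini's theorem, this gives the main result.

**Corollary 1.** *The price of conditional calibration in the log score satisfies*
$$\frac{(H-1)\log K}{L+H-2}\le\mathrm{price}\le\frac{(H-1)\log K}{L-H+1}.$$
*The ratio of the two bounds tends to one as $L/H\to\infty$, uniformly in $K$.*

One might hope to avoid the price by asking only for unconditional coverage, as MultiQT does. The next two results rule this out, using only leads one and two.

**Theorem 3.** *For $\mathcal Y=\{0,1\}$, there is a random sequence on which quantile calibration implies*
$$\liminf_T\mathrm{Reg}^{\log}_T\ge\frac1{320L}\qquad\text{and}\qquad\liminf_T\mathrm{Reg}^{1}_T\ge\frac1{320L}.$$
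*Hence, for fixed $H$, the price is $\Theta(1/L)$ in both scores.*

**Theorem 4.** *For every $\mathcal Y$ and $L$, there are a constant $c>0$ and a random sequence on which quantile calibration implies $\liminf_T\mathrm{Reg}^1_T\ge c$.*

## 5 Discussion

Consistency across quantile levels can be added to calibration at no asymptotic cost. Consistency across time costs about $\log K^{H-1}$ every $L$ rounds. Some questions remain.

**Computation.** Procedure 1 solves a finite-horizon game in each epoch. It identifies what is achievable, but we make no claim that it is efficient.

**Remaining gaps.** For quantile calibration with $K\ge3$, we have shown only that the CRPS price is positive and $O(1/L)$. We also do not know whether deterministic wrappers can replace $2K^{H-1}-1$ by $K^{H-1}$.

**Continuous outcomes.** Our results concern finite outcome sets, where conditioning is unambiguous. Theorem 2 shows that the log-score price diverges as the resolution is refined. The corresponding behavior for CRPS is open.

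## A Proofs for Sections 3 and 4.1

### A.1 Proof of Lemma 1

For a prefix $x$, let $F_P(x)=\mathbb E_P[F(P,Y)\mid x]$, which is continuous in $P$. Map $P$ to the set of $P'\in\mathcal M_N$ such that, at every prefix $x$ of length less than $N$, the conditional $P'(\cdot\mid x)$ maximizes $\sum_aP'(a\mid x)F_P(xa)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $P$.

Each $P(\cdot\mid x)$ puts mass at least $1-K\sigma$ on the maximizers of $a\mapsto F_P(xa)$. Hence $F_P(xa)\le F_P(x)+2AK\sigma$ for all $a$. Summing along $y$ proves the claim. ∎

### A.2 Proof of Lemma 2

For $h=0$ the expectation equals one. For $h\ge1$, let $F,G$ be the distribution functions of $P_t^h,B_t^h$, and let $a^2=\int_0^1(F-G)^2$ with $a\ge0$. The CRPS difference is
$$X=\int_0^1(F-G)\big(F+G-2\cdot\mathbb 1\{y\le x\}\big)dx.$$
It has mean $-a^2$. As $y$ varies, it ranges over an interval of length at most $2\int|F-G|\le2a$. Hoeffding's lemma gives $\mathbb Ee^{2X}\le e^{-2a^2+2a^2}=1$. ∎

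### A.3 Proof of Proposition 1

Number the rounds of the epoch $1,\dots,n$, and put $N=n+H-1$. Write $w=(w',(\lambda\omega_h)_{h=0}^H)$, where $\lambda\ge0$ and $\omega$ is a probability vector. Define
$$\Gamma=\sum_{t\in\mathcal T}\langle w',\phi_t\rangle,\qquad\Lambda=\sum_{t\in\mathcal T}\sum_h\omega_h\delta_t^h.$$
We must keep the *payoff* $\Gamma+\lambda\Lambda$ below $\lambda J\log D+C$. The absolute values of its terms sum to at most $A=Cn\log(1/\sigma)$, and our choice of $\sigma$ gives $ANK\sigma\le C$.

The conditionals for the first $H-1$ outcomes enter no forecast made in $\mathcal T$. A strategy for one initial commitment can therefore be used for any other by overwriting those conditionals. In particular, the value of the game does not depend on the initial commitment.

We let the adversary choose the base forecast of each stage freely from the compact set $\mathcal B$ of all lists of conditionals on $\mathcal Y^L$. This only enlarges its options. The payoff is jointly continuous in the plans and base forecasts.

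**Step 1: the state has dimension $D-1$.** At the start of stage $j$, let $x$ be the outcomes observed in the epoch and $c$ the commitment. The total payoff from earlier rounds is a function $W$ of the next $H-1$ outcomes. Define $V_{J+1}(x,c,W)=\max W$, and recursively
$$U_j(x,c,W;b)=\min_R\max_{x'\in\mathcal Y^M}V_{j+1}(xx',c',W'),\qquad V_j(x,c,W)=\max_{b\in\mathcal B}U_j(x,c,W;b).$$
Here $R\in\mathcal M_L$ extends $c$, and $c'=R(\cdot\mid x')$. The number $W'(z)$ is $W$ plus the payoff of stage $j$, both evaluated along $x'z\in\mathcal Y^L$.

The free conditionals of $R$ range over a fixed compact set. By induction, all these functions are continuous and the extrema are attained. Choosing minimizing plans guarantees a payoff of at most the initial value $V_1$.

Adding a constant to $W$ adds it to both $U_j$ and $V_j$. So, for given $j,x,b$, the gap $V_j-U_j$ depends only on the *state* $s=(c,\,W-\text{mean of }W)$. Every reachable state lies in the polytope
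$$\mathcal S=\mathcal M_{H-1}\times\Big\{W:\sum_zW(z)=0,\ \|W\|_\infty\le2A\Big\},$$
whose dimension is $2(K^{H-1}-1)=D-1$.

**Step 2: a continuous adversary.** Fix $\epsilon>0$ and triangulate $\mathcal S$. Let $\rho_u(s)$ be the barycentric weight of vertex $u$ at $s$. These weights are continuous and sum to one, and at most $D$ of them are nonzero at any point.

For each $j,x,u$, choose a base forecast $b_{j,x,u}$ that is optimal at the state $u$. By uniform continuity, a sufficiently fine triangulation ensures
$$U_j(x,c,W;b_{j,x,u})\ge V_j(x,c,W)-\epsilon\qquad\text{whenever }\rho_u(s)>0.\tag{2}$$

**Step 3: a fixed point.** For $P\in\mathcal M_N$, consider the wrapper whose initial commitment and plans are the conditional marginals of $P$, regardless of the base forecasts. Given outcomes $y$ and vertices $\mathbf u=(u_1,\dots,u_J)$, let the adversary announce $b_{j,x,u_j}$ in stage $j$. The resulting state $s_j$ depends only on $P$, the outcomes before stage $j$, and $u_1,\dots,u_{j-1}$. Define
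$$Z(P,y)=\sum_{\mathbf u}\Big(\prod_{j=1}^J\rho_{u_j}(s_j)\Big)e^{\Lambda(P,\mathbf u,y)},\qquad F(P,y)=\Gamma(P,y)+\lambda\log Z(P,y).$$
Note that $\Gamma$ does not depend on $\mathbf u$, because the tests do not involve the base forecasts. The products of weights sum to one, so $F$ is continuous and $|F|\le A$.

We claim that $\mathbb E_PF\le0$. Draw $Y\sim P$, and at the start of each stage draw $u_j$ from $\rho(s_j)$. Given the outcomes before round $t$ and the vertices drawn so far, the forecast window has law $P_t$. Hence $\mathbb E\Gamma=0$.

The variable $\delta_t^h$ is determined before round $t+n_h$. Lemma 2 and successive conditioning therefore give, for each $h$ and each residue $r$,
$$\mathbb E\exp\Big(n_h\sum_{t\in\mathcal T,\ t\equiv r\ (\mathrm{mod}\ n_h)}\delta_t^h\Big)\le1.$$
Now $\Lambda$ is a convex combination of these exponents, with weights $\omega_h/n_h$. Thus $\mathbb E_PZ=\mathbb Ee^\Lambda\le1$, and Jensen's inequality proves the claim. By Lemma 1, some $P$ satisfies $F(P,y)\le C$ for all $y$.

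**Step 4: the heaviest component.** Play against this $P$ as follows. In stage $j$, pick a vertex with $\rho_{u_j}(s_j)\ge1/D$ and announce $b_{j,x,u_j}$. Then pick the outcomes that maximize $V_{j+1}$.

By (2), the value falls by at most $\epsilon$ per stage, so the final payoff is at least $V_1-J\epsilon$. Along this play, $Z\ge D^{-J}e^\Lambda$. Therefore
$$V_1-J\epsilon\le\Gamma+\lambda\Lambda\le F(P,y)+\lambda J\log D\le C+\lambda J\log D.$$
Letting $\epsilon\to0$ completes the proof. ∎

### A.4 Proof of Proposition 2

Keep the notation of A.3. Round each base forecast to a finite net of $\mathcal B$, fine enough to change the payoff by at most one. The adversary then has finitely many choices $(b_1,\dots,b_J,y)$. By the minimax theorem, it suffices to find a good strategy against each known distribution over these choices.

Modify that distribution by independently replacing each outcome with a uniform draw, with probability $K\sigma$. This changes any expected payoff by at most $2ANK\sigma\le C$. It also ensures that the plans below belong to $\mathcal M_L$. As noted in A.3, we may take the initial commitment to be the true law of the first $H-1$ outcomes.

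**The strategy.** The wrapper generates a signal $\zeta_j$ in each stage. Let $\mathcal G_j$ be generated by the outcomes and signals before stage $j$. Let $\pi$ be the law of $b_j$ given $\mathcal G_j$. Let $c_b$ be the law of the next $H-1$ outcomes given $\mathcal G_j$ and $b_j=b$. Inductively, the commitment is $c=\sum_b\pi(b)c_b$.

On the support of $\pi$, consider the polytope
$$\Big\{\pi'\ge0:\ \sum_b\pi'(b)c_b=c\Big\}.$$
Its elements are probability vectors. It is defined by $D=K^{H-1}$ equations, so each vertex has at most $D$ nonzero entries. Write $\pi=\sum_za_z\pi_z$ as a mixture of vertices, and draw $\zeta_j=z$ with probability $a_z\pi_z(b_j)/\pi(b_j)$.

Given $\mathcal G_j$ and $\zeta_j=z$, the base forecast has law $\pi_z$, and the next $H-1$ outcomes still have law $c$. The wrapper takes as its plan the true law of the next $L$ outcomes given $(\mathcal G_j,\zeta_j)$. This plan extends $c$, and it leaves the commitment required by the induction.

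**The payoff.** For $t$ in stage $j$, the forecast $P_t$ is the true law of its window given $\mathcal H_t=(\mathcal G_j,\zeta_j,y_{<t})$. Hence $\mathbb E\Gamma=0$. Lemma 2 and the inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$ give
$$n_h\,\mathbb E\delta_t^h\le I(b_j;\,y_{t:t+n_h-1}\mid\mathcal H_t),$$
where $I$ denotes mutual information.

Sum this over the rounds of stage $j$ that lie in $\mathcal T$ and in one residue class modulo $n_h$. By the chain rule, the sum is at most the entropy of $b_j$ given $(\mathcal G_j,\zeta_j)$, which is at most $\log D$. Averaging over residue classes and over $h$, and then summing over stages, gives $\mathbb E\Lambda\le J\log D$. ∎

### A.5 Proof of Theorem 1

The value of $\sigma$ is nonincreasing across epochs, so inherited commitments are admissible. The norm $\|\theta_k\|$ is the distance from $v_1+\dots+v_k$ to the cone $\{0\}\times(-\infty,0]^{H+1}$. Hence $\|\theta_k\|\le\|\theta_{k-1}+v_k\|$. Also $\|v_k\|^2\le Ck\log^2(2k)$.

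For (a), Proposition 1 now gives
$$\|\theta_k\|^2\le\|\theta_{k-1}\|^2+C\|\theta_{k-1}\|+Ck\log^2(2k).$$
With $m_k=\max_{i\le k}\|\theta_i\|$, summation yields $m_k^2\le Ckm_k+Ck^2\log^2(2k)$. Thus $m_k\le Ck\log(2k)$.

Time $T$ falls in an epoch with $k\le CT^{2/3}$. The omitted rounds and the unfinished epoch comprise $O(k)$ rounds. Each adds $O(\log 2k)$ to the sums of $\phi_t$ and $\delta_t^h$. Removing the smoothing in $\delta^0$ costs at most $-n\log(1-K\sigma)\le1$ per epoch. Dividing by $T$ proves (a).

For (b), Proposition 2 gives the same recursion for $(\mathbb E\|\theta_k\|^2)^{1/2}$. So the inequalities hold with a random $\varepsilon_T$ satisfying $\mathbb E\varepsilon_T^2\le CT^{-2/3}\log^2T$. This is summable along $T=i^2$, which gives almost sure convergence along the squares. Between consecutive squares, the cumulative errors increase by $O(\sqrt T\log T)$. This proves (b).

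For the last claim, use the tests $\mathrm{cov}^\alpha(P^h,z_h)-\alpha$ for rational $\alpha$. Add the conditional tests of Definition 1, with $f$ in a countable dense subset of the unit ball of continuous functions. Scale the $i$th test by $2^{-i}$. Monotonicity in $\alpha$ and uniform approximation of $f$ give both notions of calibration. ∎

## B Negative results

Let $\mathcal F_t$ be generated by the wrapper's random seed, the outcomes $y_{<t}$, and the hidden variables of the construction drawn up to round $t$. Then $P_t$ is $\mathcal F_t$-measurable. A bar denotes an average over $t\le T$.

We repeatedly use the martingale strong law in the following form. If $X_t$ is bounded and $\mathcal F_{t+r}$-measurable for a fixed $r$, then the averages of $X_t$ and $\mathbb E[X_t\mid\mathcal F_t]$ differ by $o(1)$ almost surely.

### B.1 Proof of Theorem 2

**Construction.** Put $h=H-1$ and fix $\beta\in(0,1)$. Divide time into periods of $n=L+h-1$ rounds, numbered $1,\dots,n$ within each period. At the start of a period, draw $X=(X_0,\dots,X_{h-1})$ uniformly from $\mathcal Y^h$.

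- For $t<L$, let $y_t=X_{t\bmod h}$ with probability $\beta$. Otherwise let $y_t$ be a fresh uniform draw.
- For $t\ge L$, let $y_t=X_{t\bmod h}$.

The base forecaster treats outcomes as independent. It predicts uniformly for targets $t<L$. For targets $t\ge L$, it puts mass $1-\beta$ on $X_{t\bmod h}$ and spreads the rest uniformly. Such a target first enters its window at round $t-L+1\ge1$. So the base forecaster is time consistent and reveals nothing about $X$ before the period starts.

**A limiting law.** Let $c_t$ be the marginal of $P_t$ on its first $h$ coordinates. By (1), the wrapper's log loss over one period is
$$-\sum_{t<L}\log P_t^1(y_t)-\log c_L(y_{L:n}).\tag{3}$$
Consider the empirical law of $(X,P_1,y_1,\dots,P_n,y_n)$ over completed periods. Take a subsequence along which the average of (3) tends to its lower limit. By compactness, pass to a further subsequence along which the empirical law converges weakly.

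Almost surely on the calibration event, the limit has the following properties.

1. $X$ is uniform and independent of $c_1$.
2. For $t\le L$, the law of $y_{t:t+h-1}$ given $(X,P_t)$ is row $X$ of a fixed invertible matrix $A_t$.
3. For $t\le L$, the law of $y_{t:t+h-1}$ given $P_t$ is $c_t$.
4. For $t<L$, $c_{t+1}$ is a function of $(P_t,y_t)$.

Properties 1 and 2 follow from the strong law, applied to countable dense families of continuous functions. For property 1, recall that (1) fixes $c_1$ before $X$ is drawn. For property 2, the window contains each coordinate of $X$ exactly once. Up to a permutation, $A_t$ is therefore a Kronecker product of identity matrices and copies of $\beta\,\mathrm{Id}+(1-\beta)\mathbf 1\mathbf 1^{\mathsf T}/K$, all of which are invertible.

Property 3 is conditional calibration. For property 4, the closed relation $P_t(y_t,\cdot)=P_t^1(y_t)\,c_{t+1}$ passes to the limit, and property 3 gives $P_t^1(y_t)>0$ almost surely.

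**The information bound.** Work under the limiting law. By properties 2 and 3, the law of $X$ given $P_t$ is $c_tA_t^{-1}$. This is a function of $c_t$, so $I(X;P_t)=I(X;c_t)$.

For $t<L$, concavity shows that the entropy of $y_t$ given $(X,P_t)$ is at least $(1-\beta)\log K$. Using property 4,
$$I(X;c_{t+1})\le I(X;P_t)+I(X;y_t\mid P_t)\le I(X;c_t)+\beta\log K.$$
By property 1, it follows that $I(X;c_L)\le(L-1)\beta\log K$.

Expected log loss is at least conditional entropy, and $y_{L:n}$ is a permutation of $X$. So the expectation of (3) is at least
$$(L-1)(1-\beta)\log K+h\log K-(L-1)\beta\log K.$$
Since (3) is nonnegative and lower semicontinuous, this also bounds the lower limit of its empirical average.

The base forecaster loses at most $(L-1)\log K-h\log(1-\beta)$ per period. An unfinished period lowers the cumulative regret by at most a constant. Thus
$$\liminf_T\mathrm{Reg}_T^{\log}\ge\frac{h\log K-2(L-1)\beta\log K+h\log(1-\beta)}{L+H-2}.$$
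Taking $\beta$ small completes the proof. ∎

### B.2 Proof of Theorem 3

**Construction.** Put $u_t=2y_t-1$, $\gamma=1-1/(2L)$, and $\beta=(8eL)^{-1/2}$. Let $\xi_t$ be independent signs with mean $\gamma$. Start from $q_1=\beta$, and set
$$\mathbb E[u_t\mid\mathcal F_t]=q_t,\qquad q_{t+1}=\xi_{t+1}u_tq_t.$$
Then $q_t^2=\beta^2$ for all $t$.

The base forecaster's conditional mean for $u_t$, given earlier outcomes, is zero for $t<L$. For $t\ge L$ it is
$$m_t=\gamma^{L-1}q_{t-L+1}\,u_{t-L+1}\cdots u_{t-1}.$$
As a function of the intervening outcomes, this is known at round $t-L+1$ and never changes. So the base forecaster is time consistent.

Let $\kappa=\gamma^{2L-2}\beta^2$, which is at least $\beta^2/e$. For $t\ge L$ we have $m_t^2=\kappa$ and $m_tq_t=\gamma^{L-1}\beta^2\xi_{t-L+2}\cdots\xi_t$. Hence $\overline{mu}\to\kappa$. The base forecaster's average CRPS, which is $\overline{(u-m)^2}/4$, tends to $(1-\kappa)/4$.

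The sign of $m_tu_t$ is positive with limiting frequency $(1+\sqrt\kappa)/2$. So $\overline{\log(1+mu)}$ tends to the KL divergence of that coin from a fair coin. By Pinsker's inequality, this is at least $\kappa/2$.

**Consequences of calibration.** Under $P_t$, let $\mu_t$ be the mean of $u_t$, and let $a_t+d_tu_t$ be the mean of $u_{t+1}$ given $u_t$. The lead-two mean is then $a_t+d_t\mu_t$. Time consistency gives
$$\mu_{t+1}=a_t+d_tu_t.$$

For a binary forecast with success probability $p$, the variable $U$ of Section 2.1 satisfies
$$\mathbb EU-\tfrac12=\tfrac12(y-p),\qquad\mathbb EU^2-\tfrac13=\tfrac13(2-p)(y-p).$$
Since $\mathbb EU^j=\int_0^1j\alpha^{j-1}(1-\mathrm{cov}^\alpha)\,d\alpha$, quantile calibration makes both expressions average to zero at each lead.

At lead one, this gives $\overline{u-\mu}\to0$ and $\overline{\mu(u-\mu)}\to0$. Subtracting the first-moment conditions at the two leads gives $\overline{d(u-\mu)}\to0$. By the strong law, up to $o(1)$,
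$$\overline\mu=\overline q=\gamma\beta^2,\qquad\overline{\mu q}=\overline{\mu^2}=:s,\qquad\overline{dq}=\overline{d\mu}.\tag{4}$$

**The wrapper has little skill.** The forecast $\mu_{t+1}$ is fixed before $\xi_{t+1}$ is drawn. Therefore
$$\begin{aligned}
\mathbb E[\mu_{t+1}\mid\mathcal F_t]&=a_t+d_tq_t,\\
\mathbb E[\mu_{t+1}q_{t+1}\mid\mathcal F_t]&=\gamma\beta^2(a_t+d_tq_t)+\gamma(1-\beta^2)d_tq_t,\\
\mathbb E[\mu_{t+1}^2\mid\mathcal F_t]&\ge(1-\beta^2)d_t^2.
\end{aligned}$$
Averaging the first two lines and using (4) gives
$$s=\gamma^2\beta^4+\gamma(1-\beta^2)\overline{d\mu}+o(1).$$
The third line and Cauchy–Schwarz give $(1-\beta^2)\overline{d\mu}\le s+o(1)$. Hence
$$s\le\frac{\beta^4}{1-\gamma}+o(1)=\frac1{32e^2L}+o(1).$$

The wrapper's average CRPS is $(1-s)/4+o(1)$. Also $\overline{\log(1+\mu u)}\le\overline{\mu u}=s+o(1)$. Since $\kappa\ge1/(8e^2L)$, we obtain
$$\liminf_T\mathrm{Reg}_T^1\ge\frac{3}{128e^2L},\qquad\liminf_T\mathrm{Reg}_T^{\log}\ge\frac1{32e^2L}.$$
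Both exceed $1/(320L)$. ∎

### B.3 Proof of Theorem 4

In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal Y$.

**Construction.** Let $\pi$ be the uniform law. Let $\mathcal V$ be the space of vectors in $\mathbb R^{\mathcal Y}$ that sum to zero, with inner product
$$\langle e,e'\rangle=\int_0^1F_eF_{e'},\qquad F_e(x)=\sum_{y\le x}e(y).$$
If the outcome has law $\pi+g$, the expected CRPS of $\pi+e$ exceeds that of $\pi$ by $\|e\|^2-2\langle e,g\rangle$.

Define the antisymmetric form $S(a,e)=\sum_{y,y'}a(y)e(y')\operatorname{sign}(y-y')$. For a forecast $p$ and outcome $y$, we have $\mathbb EU=\frac12+\frac12S(\mathbb 1_y,p)$.

For $\eta\in(0,1]$, there is a unique $\psi\in\mathcal V$ satisfying
$$2\langle\psi,e\rangle-\eta S(\psi,e)=S(\pi,e)\qquad\text{for all }e\in\mathcal V,\tag{5}$$
because the bilinear form on the left is positive definite. Taking $e=\psi$ gives $\|\psi\|\le C$. Also $\psi\ne0$, since $S(\pi,\cdot)$ does not vanish on $\mathcal V$.

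Put $\chi=\eta K\psi$. Take $\eta$ and $\beta>0$ small enough that $|\chi|\le1$ and $\pi\pm\beta\psi\ge\pi/2$. Starting from $q_1=\beta$, generate $q_t\in\{\pm\beta\}$ and $y_t$ by
$$y_t\mid\mathcal F_t\sim Q_t:=\pi+q_t\psi,\qquad\mathbb E[q_{t+1}\mid\mathcal F_t,y_t]=\chi(y_t)q_t.$$
The base forecaster predicts the first $L-1$ outcomes uniformly. For target $t+L-1$, it uses the conditional law $\pi+\hat q\psi$, where $\hat q=q_t\chi(y_t)\cdots\chi(y_{t+L-2})$. As in B.2, it is time consistent.

If the intervening outcomes were independent uniform draws, $\hat q$ would be the conditional mean of $q_{t+L-1}$ given those outcomes and $\mathcal F_t$. The actual joint law is within $O(L\beta)$ of that law in total variation. So the base forecaster's long-run excess CRPS over $\pi$ is at most
$$-\beta^2\|\psi\|^2\big[(\mathbb E_\pi\chi^2)^{L-1}-CL\beta\big].\tag{6}$$

**The wrapper.** Write $P_t^1=\pi+e_t$. Let $\pi+k_t(y)$ be the law of $y_{t+1}$ under $P_t$ given $y_t=y$. By (1), $e_{t+1}=k_t(y_t)$. Put
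$$\tilde k_t=\sum_y\psi(y)k_t(y),\qquad r_t^2=\mathbb E[\|e_{t+1}\|^2\mid\mathcal F_t],\qquad G_t=S(\mathbb 1_{y_{t+1}},P_t^2-P_{t+1}^1).$$
Note that $\|k_t(y)\|\le\sqrt{2K}\,r_t$. Quantile calibration at leads one and two implies $\overline G\to0$.

We have $P_t^2-\pi=\sum_y(\pi+e_t)(y)k_t(y)$. Also $Q_t(y)\chi(y)=\eta\psi(y)+O(\beta)$ and $\sum_y\psi(y)=0$. Expanding and then using (5),
$$\begin{aligned}
\mathbb E[G_t\mid\mathcal F_t]&=\sum_yQ_t(y)\,S\big(\pi+\chi(y)q_t\psi,\ P_t^2-\pi-k_t(y)\big)\\
&=-q_tS(\pi,\tilde k_t)-\eta q_tS(\psi,\tilde k_t)+O(\|e_t\|r_t+\beta^2r_t)\\
&=-2q_t\langle\psi,\tilde k_t\rangle+O(\|e_t\|r_t+\beta^2r_t).
\end{aligned}$$
Let $X_t$ be the wrapper's lead-one excess CRPS over $\pi$. Similarly,
$$\mathbb E[X_{t+1}\mid\mathcal F_t]=r_t^2-2\eta q_t\langle\psi,\tilde k_t\rangle+O(\beta^2r_t).$$
The terms involving $\tilde k_t$ cancel in the difference, so
$$\mathbb E[X_{t+1}-\eta G_t\mid\mathcal F_t]\ge r_t^2-C\eta\|e_t\|r_t-C\beta^2r_t.$$

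Fix $\eta$ so that also $C\eta\le1/2$. By the strong law, $s:=\overline{r^2}$ equals $\overline{\|e\|^2}+o(1)$. Averaging and applying Cauchy–Schwarz gives
$$\overline X\ge s/2-C\beta^2\sqrt s-o(1)\ge-C^2\beta^4/2-o(1).$$
The wrapper thus improves on $\pi$ by at most $O(\beta^4)$. By (6), the base forecaster improves on $\pi$ by a positive multiple of $\beta^2$ when $\beta$ is small. For small enough $\beta$, the regret is therefore bounded below by a positive constant. ∎
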